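# Improved Approximation Bounds for the Multilevel Facility Location Problem with Linear/Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric $k$-level facility location problem with linear or monotone submodular penalties. For a small absolute constant $c>0$ and every fixed $k$, we give a randomized polynomial-time algorithm with expected ratio $3-\Omega(k^{-1/2+c})$. For every sufficiently large fixed $k$, we prove that ratio $3-k^{-1/3-c}$ is NP-hard to attain, even without penalties.

**Keywords:** Multilevel facility location problem · Submodular function · Approximation algorithm · Hardness of approximation

## 1 Introduction

Choosing where to open facilities is a basic task in combinatorial optimization. In a supply chain the choice must be made at several levels at once.

An instance of the $k$-level facility location problem ($k$-LFLP) has a client set $\mathcal D$ and disjoint facility sets $\mathcal F^1,\dots,\mathcal F^k$ in a common metric space. Opening facility $i$ costs $f_i\ge0$. Client $j$ is served by a path $(i_1,\dots,i_k)$ of open facilities with $i_\ell\in\mathcal F^\ell$, at cost $c_{ji_1}+\sum_{\ell<k}c_{i_\ell i_{\ell+1}}$. The sum of the opening and connection costs is to be minimized.

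For $k=1$, Li [17] obtained ratio 1.488, and recent work reaches the 1.463 threshold of Guha and Khuller [11] up to an arbitrarily small error; see [12]. For general $k$, Aardal et al. [1] gave a 3-approximation, Ageev et al. [2] gave a combinatorial 3.27-approximation, and Krishnaswamy and Sviridenko [14] proved a lower bound of 1.61. Byrka and Rybicki [7] obtained a ratio below 3 for each fixed $k$. Their margin is governed by the survival probability of a critical branching process of depth $k$, which is of order $1/k$.

With penalties, a set $S$ of clients may be left unserved at cost $h(S)$. Here $h$ is monotone and submodular, has $h(\emptyset)=0$, and is given by a value oracle. The penalties are linear if $h$ is additive. For linear penalties, Asadi et al. [5] gave ratio 4, and Byrka et al. [6] gave ratios below 3 for fixed $k$ by extending [7]. For submodular penalties, Li et al. [15] gave ratio 6. Li, Xu, Du and Wu [16] then obtained $1+2/(1-e^{-2})\approx3.314$ for submodular penalties and 3 for linear ones. Ratio 2.9444 for every constant $k$ is claimed in [19], whose text we could not consult. For the problem defined above, our Theorem 10 excludes such a ratio for large $k$ unless P = NP.

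Our main result is an expected ratio of $3-\Omega(k^{-1/2+c})$ for the $k$-LFLP with submodular penalties. We complement it with NP-hardness of ratio $3-k^{-1/3-c}$ for large $k$. Thus the attainable margin below 3 is polynomial in $1/k$, with an exponent strictly between $1/3$ and $1/2$.

Unlike those of [16], our algorithm is polynomial only for fixed $k$. The constant $c$ is tiny and has not been optimized, so the gain over [6, 7] is asymptotic in $k$. The exact exponent remains open. Section 2 presents the algorithm, and Sect. 3 treats linear penalties and the lower bound.

## 2 Multilevel Facility Location Problem with Submodular Penalties

### 2.1 The relaxation and the algorithm

We strengthen the forest relaxation of [7] so that it contains detours of the kind used in [2].

A *route* $p$ of client $j$ consists of a facility path $(i_1,\dots,i_k)$, a partition of the levels into segments of consecutive levels, and a *bundle* of at most $k!$ facilities for each segment. If level $\ell$ lies in a segment and $t\le\ell$, the bundle of that segment must contain a path $(i'_t,\dots,i'_\ell)$ with $i'_\ell=i_\ell$ that is no longer than $(i_t,\dots,i_\ell)$. Let $c_p$ be the connection cost of the facility path, and let $\mathcal P_j$ be the set of routes of $j$.

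Each segment defines a *node* $\nu$. The node records the bundle of the segment, the facility path from $i_k$ down to the highest facility of the segment, and the segments and bundles above it. Opening $\nu$ means opening its bundle, at total cost $f_\nu$. The nodes form a forest, and a route passes through at most $k$ nodes, starting at a root. With $x_j(\nu)=\sum_{p\in\mathcal P_j:\,\nu\in p}x_p$, consider

$$
\begin{aligned}
\min\ &\sum_\nu f_\nu y_\nu+\sum_j\sum_{p\in\mathcal P_j}c_px_p+\sum_{S\subseteq\mathcal D}h(S)z_S\\
\text{s.t. }&\sum_{p\in\mathcal P_j}x_p+\sum_{S\ni j}z_S\ge1,\qquad x_j(\nu)\le y_\nu,\qquad x,y,z\ge0.
\end{aligned}\tag{1}
$$

Writing $\alpha(S)=\sum_{j\in S}\alpha_j$, the dual is

$$
\max\ \alpha(\mathcal D)\quad\text{s.t.}\quad \alpha_j\le c_p+\sum_{\nu\in p}\theta_{j\nu},\quad\sum_j\theta_{j\nu}\le f_\nu,\quad\alpha(S)\le h(S),\quad\alpha,\theta\ge0.\tag{2}
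$$

For fixed $k$ there are polynomially many routes. The ellipsoid method with submodular minimization therefore solves both programs in polynomial time. Let $\mathrm{LP}$ be their value. Take optimal solutions, and let $\bar{\mathcal D}$ be the union of the sets $S$ with $z_S>0$. Our treatment of $\bar{\mathcal D}$ follows Hayrapetyan et al. [13].

**Lemma 1.** *We have $\mathrm{LP}\le\mathrm{OPT}$ and $h(\bar{\mathcal D})=\alpha(\bar{\mathcal D})$. Moreover, $c_p\le\alpha_j$ whenever $p\in\mathcal P_j$ and $x_p>0$.*

*Proof.* The paths of an optimal solution may be assumed to form a forest, since each facility can always use one shortest continuation. In this forest, for each facility $i$ and each lower level $t$, mark the first edge of a shortest descending path from $i$ to level $t$.

A component of the marked edges has at most $k!$ facilities. It contains a shortest descending path from each of its facilities to each lower level. Use the components as bundles. Each corresponds to one node, so we get a solution of (1) of the same cost.

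Complementary slackness gives $c_p\le\alpha_j$, and also $h(S)=\alpha(S)$ when $z_S>0$. By submodularity and dual feasibility, the sets satisfying this equality are closed under union. ∎

Put $J=\mathcal D\setminus\bar{\mathcal D}$ and $A=\alpha(J)$. For $j\in J$, scale $x_j$ down to a probability distribution on routes, and let $C_j$ be its expected connection cost. Only routes in these supports are used from now on. Replace $y_\nu$ by $\max_{j\in J}x_j(\nu)$, and put $F=\sum_\nu f_\nu y_\nu$. Then $y\le1$, $y$ is nonincreasing down the forest, and

$$\mathrm{LP}=A+\alpha(\bar{\mathcal D})\ge F+\sum_{j\in J}C_j.\tag{3}$$

On a route, let $D(i_\ell)$ be the length of $(i_\ell,\dots,i_k)$. The node with levels $a,\dots,b$ has *range* $(D(i_{b+1}),D(i_a)]$, or $[0,D(i_a)]$ if it is the root. Its *length* is the length of its range. The start of the range depends only on the node.

For a root $\rho$, let $D_\rho$ be the least length of a full facility path in its bundle that ends at $i_k$. Every route $p$ of $j$ through $\rho$ satisfies $D_\rho\le D(i_1)\le c_p\le\alpha_j$.

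We use three properties. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Property 1 (detours).** Suppose the root $\rho$ of a route $p$ of $j$ is open. Then $j$ can be served at cost at most $c_p+2D_\rho$. It can also be served at cost at most $c_p$ plus twice the total length of the closed nodes of $p$. The latter is at most $3\alpha_j$ minus twice the total length of the open nodes.

For the first bound, walk to $i_k$, descend within its bundle, and return. For the second, let levels $t,\dots,\ell-1$ form a maximal sequence of closed segments. On reaching $i_\ell$, descend to level $t$ within its bundle and return. In both cases, shortcut the resulting walk.

**Property 2 (correlated sampling; see [4]).** For a finite set $V$, take a unit-rate Poisson process of points $(v,\text{height},\text{time})$ in $V\times[0,1]\times[0,\infty)$. For a distribution $q$ on $V$, let $\Pi(q)$ be the first coordinate of the earliest point with height at most $q(v)$. Then $\Pi(q)$ has law $q$, and the time of that point is an independent exponential variable of mean 1. Also,

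$$\Pr[\Pi(q)\ne\Pi(q')]\le\|q-q'\|,\qquad \Pr[\Pi(q)=\Pi(q')=v]\ge\tfrac12\min\{q(v),q'(v)\}.$$

If we also require the time to be at most 1, the second bound holds with $\frac13$ in place of $\frac12$. These bounds follow by considering the earliest point in the union of the two regions, whose area is $1+\|q-q'\|/2\le2$.

**Property 3 (branching, as in [10]).** In a forest with nonincreasing values $y\in(0,1]$, keep each root $\rho$ independently with probability $y_\rho$. Keep each child $\nu$ of a kept vertex $\nu'$ independently with probability $y_\nu/y_{\nu'}$.

Let $\varphi$ be a measure on paths starting at roots, with mass $\varphi(\nu)$ through $\nu$. Suppose that $\sum_{\nu\in\xi}\varphi(\nu)/y_\nu\le b$ for every path $\xi$ in its support. Put $Z=\sum_{\xi\text{ kept}}\varphi(\xi)/y_{\mathrm{end}(\xi)}$. Then

$$\mathbb EZ=\|\varphi\|,\qquad \mathbb E[Z\mid\xi\text{ kept}]\le\|\varphi\|+b,\qquad \Pr[Z>0]\ge\frac{\|\varphi\|}{\|\varphi\|+b}.$$

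For the middle bound, group the paths by their last common vertex with $\xi$. For the last, apply Jensen's inequality to $\Pr[Z>0]=\sum_\xi\varphi(\xi)\,\mathbb E[1/Z\mid\xi\text{ kept}]$.

We now describe the idea of the algorithm. Clustering serves each $j\in J$ at cost at most $3\alpha_j$. The *saving* of $j$ from a set $O$ of nodes is the amount by which its cheapest path in $O$ costs less than $3\alpha_j$, or zero if there is no such path.

Branching opens $r$ consecutive nodes of a route with probability about $1/r$. Trying $\sqrt k$ stretches of $\sqrt k$ nodes therefore suggests a relative saving of $k^{-1/2}$. To get more, we ask whether clients that share a low node have similar distributions higher up. If they do not, a client can use a long open stretch of one of its many different neighbors. If they do, we couple their routes so that each route collects many open stretches. The outcome is the following lemma, proved in Sects. 2.2–2.4.

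**Lemma 2.** *There is an absolute constant $\varepsilon>0$ with the following property. For fixed $k$, one can compute in polynomial time a random node set $O$ of expected cost at most $\Gamma F$ and expected total saving at least $\delta A/\Gamma$. Here $\delta=\Omega(k^{-1/2+\varepsilon})$, $\delta<1$, and $1\le\Gamma=O(\ln^{12}(k+1))$.*

**Algorithm 1**

**Step 1.** Solve (1) and (2), and penalize $\bar{\mathcal D}$.

**Step 2.** Define *clustering* with given keys, as in [1, 8]. Scan $J$ by increasing key, and make $j$ a center if it shares no root with an earlier center. Each center $j$ opens all nodes of one route drawn from $x_j$.

**Step 3.** For the first solution, cluster with keys $\alpha_j+C_j$. Also run the Poisson process of Property 2 on the roots. Open $\rho$ if it has a point of height at most $y_\rho$ before time $\ln2$.

**Step 4.** For the second solution, cluster with keys $\alpha_j$, and also open the set $O$ of Lemma 2.

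**Step 5.** In each solution, connect the clients of $J$ to their cheapest open paths. Return the cheaper solution.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every fixed $k\ge1$, Algorithm 1 is a randomized polynomial-time algorithm for the $k$-LFLP with submodular penalties whose expected cost is at most $\big(3-\Omega(k^{-1/2+c})\big)\mathrm{OPT}$.*

*Proof.* Different centers use disjoint trees, so clustering has expected opening cost at most $F$. Each $j\in J$ shares a root with a center $j'$ of no larger key, and then $c_{jj'}\le\alpha_j+\alpha_{j'}$. The route of $j'$ therefore serves $j$ at expected cost at most $2\alpha_j+C_j$ in Step 3. In Step 4 it always serves $j$ at cost at most $3\alpha_j$.

In Step 3, with probability $1/2$ the root $\Pi(x_j)$ arrives before time $\ln2$ and is open. Given this event, Property 1 serves $j$ at expected cost at most $3C_j$. So $j$ pays at most $\alpha_j+2C_j$ in expectation. By (3), the first solution has expected cost at most

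$$(1+\ln2)F+\mathrm{LP}+2\sum_{j\in J}C_j\le3\,\mathrm{LP}-(1-\ln2)F.$$

The second has expected cost at most

$$(1+\Gamma)F+(3-\delta/\Gamma)A+\alpha(\bar{\mathcal D})\le(3-\delta/\Gamma)\mathrm{LP}+2\Gamma F.$$

The convex combination of these bounds that cancels $F$ is $(3-\Omega(\delta/\Gamma^2))\mathrm{LP}$. Take $c=\varepsilon/2$. ∎

### 2.2 Easy routes and a grid

Two absolute constants, an integer $L\ge2$ and a number $\varepsilon\le1/20$, will be fixed in the proof of Lemma 7. For $k$ sufficiently large in terms of these, put

$$n=32k,\qquad m=\lceil n^{1/2+\varepsilon}\rceil,\qquad\delta=\frac m{5n},\qquad\Lambda=\frac{m^2}n,\qquad\eta=\frac1{\ln^3n}.$$

For the finitely many smaller $k$, put $\delta=1/(k+1)$.

Call a route of $j$ *easy* if $D_\rho\le(1-\delta)\alpha_j$, or if one of its nodes has length at least $\delta\alpha_j$. By Property 1, opening its root and at most one more node saves $2\delta\alpha_j$. When $\delta=1/(k+1)$, every route is easy.

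Suppose that the clients whose easy routes have mass at least $1/2$ have total $\alpha$-weight at least $A/2$. Attach every nonroot node directly to its root, and open the nodes kept by branching. The expected cost is $F$. By Property 3 with $b=2$, each such client saves $2\delta\alpha_j$ with probability at least $1/5$. This proves Lemma 2 in this case.

Otherwise, discard those clients. For each remaining $j$, discard its easy routes and its routes of mass below $1/(4|\mathcal P_j|)$, and renormalize $x_j$. Redefine $J,y,A,F$ accordingly. The value $A$ shrinks by a factor of at most 2, and $F$ grows by a factor of at most 4. Every remaining route of $j$ satisfies

$$(1-\delta)\alpha_j<D_\rho\le\alpha_j,\qquad\text{and all its nodes have length below }\delta\alpha_j.\tag{4}$$

In the tree of $\rho$, measure ranges in units of $D_\rho/n$. For $d=0,\dots,n$, the *cell* of $p$ at *depth* $d$ is $p_d=(d,\nu)$, where $\nu$ is the node of $p$ whose range contains $d$. Put $y_{(d,\nu)}=y_\nu$.

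The cell $p_d$ determines $p_0,\dots,p_{d-1}$, so the cells form a forest. We give it a common ancestor $p_{-1}$. Viewed as sets of routes, the nodes and cells together form a laminar family.

Put $M=\sum_j\alpha_jx_j$. For a cell $w$ of a remaining route, define the distribution

$$x_w=\sum_j\frac{\alpha_jx_j(w)}{M(w)}\,x_j.$$

As a mixture of the $x_j$, it is bounded by $y$ on nodes and cells.

The *basic experiment* draws $j$ with probability $\alpha_j/A$ and then draws two independent routes $p,p'$ from $x_j$. Given $p'_d=w$, the law of $p$ is $x_w$. For $m<d\le3n/4$, put

$$\beta_d=\Pr\big[x_{p'_d}(p_{d-m})\le x_j(p_{d-m})/\Lambda\big],\qquad\text{and let}\quad\beta=\frac1n\sum_d\beta_d.$$

These quantities can be computed by enumeration.

### 2.3 Dissimilar neighbors

**Lemma 4.** *Lemma 2 holds if $\beta\ge20\eta$.*

*Proof.* The *window* of $d$ consists of the nodes whose range starts in $[d-m,d+m)$. The *tail* consists of the nodes whose range starts at $d+m$ or later. For a cell $v$, write $s(v)=M(v)/x_j(v)$.

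*Choosing the depth.* For $m<d\le n-m$, let $H_d$ be the event that, with $w=p'_d$,

- every window node $\nu$ of $p$ has $x_w(\nu)\le x_j(\nu)/(\eta^2\Lambda)$, and
- $s(p_{d+m})\le s(w)/\eta$.

Fix $j$ and one of the two routes, and descend through the nodes and cells of the other. The ratio of any fixed measure to $x_j$ is then a nonnegative supermartingale. Except with probability $\eta$, it never exceeds $1/\eta$ times its value at the cell of a prescribed starting depth.

Thus on the event defining $\beta_d$, except with probability $\eta$, we have $x_w/x_j\le1/(\eta\Lambda)$ everywhere on $p$ below $p_{d-m}$. Put $v=p_{d+m}$. If $s(v)\le s(w)$, then $H_d$ holds. Otherwise the identity $M(v)x_v(w)=M(w)x_w(v)$ gives

$$\frac{x_v(w)}{x_j(w)}=\frac{x_w(v)}{x_j(v)}\cdot\frac{s(w)}{s(v)}\le\frac1{\eta\Lambda}.$$

Apply the supermartingale bound along $p'$, from depth $d$, to $x_v/x_j$ and to $s$. Except with a further probability $2\eta$, the event $H_{d+m}$ holds with $p$ and $p'$ exchanged. Hence $\beta_d\le\Pr[H_d]+\Pr[H_{d+m}]+3\eta$, and so $\frac1n\sum_d\Pr[H_d]\ge8\eta$.

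A node belongs to at most $2m$ windows, so $\frac1n\sum_d\Pr[p\text{ has more than }2m/\eta\text{ window nodes}]\le\eta$. Let $\mathrm{tail}(p)$ be the opening cost of the tail nodes of $p$. If $v(\nu)$ denotes the cell at depth $d+m$ above a tail node $\nu$, then

$$\mathbb E\,\frac{\mathrm{tail}(p)}{s(p_{d+m})}=\frac1A\sum_\nu f_\nu\sum_jx_j(\nu)\frac{\alpha_jx_j(v(\nu))}{M(v(\nu))}\le\frac FA.$$

Let $H'_d$ be the event that $H_d$ holds, $p$ has at most $2m/\eta$ window nodes, and $\mathrm{tail}(p)\le Fs(w)/(\eta^2A)$. Markov's inequality gives $\frac1n\sum_d\Pr[H'_d]\ge6\eta$. So at least $3\eta n$ depths have $\Pr[H'_d]\ge3\eta$. Fix one of them whose window satisfies $\sum_\nu f_\nu y_\nu\le mF/(\eta n)$.

*Forming groups.* We form disjoint groups of clients until their total weight is at least $\eta A$. At an intermediate stage, let $J'$ be the set of ungrouped clients, and put $G_w=\{j\in J':x_j(w)>0\}$. We have $\Pr[j\notin J']<\eta$ and

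$$\mathbb E[s(w)\mathbf 1_{j\in J'}\mid p'_d=w]=\alpha(G_w).$$

Hence the event that $H'_d$ holds, $j\in J'$, and $s(w)\le\alpha(G_w)/\eta$ has probability at least $\eta$. Choose a cell $w$ for which its conditional probability is at least $\eta$, and make $G_w$ a group.

Let $\varphi_w$ be the conditional law of $p$ given $w$, restricted to this event. Then $\|\varphi_w\|\ge\eta$ and $\varphi_w\le x_w$. Window nodes satisfy $\varphi_w(\nu)\le y_\nu/(\eta^2\Lambda)$. Every route in the support belongs to a client that uses $w$, and its tail costs at most $F\alpha(G_w)/(\eta^3A)$.

*Opening nodes.* Below each root attach $T=\lceil2m/(\eta^3\Lambda)\rceil$ copies of the forest of its window nodes. Branch, and open the kept nodes. Spread $\varphi_w$ evenly over the copies and apply Property 3 with $b=2$. With probability at least $\eta/3$, some route in the support of $\varphi_w$ has its root and all its window nodes open. In that case, open the tail of one such route. The expected cost is at most

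$$F+TmF/(\eta n)+F/\eta^3=O(F/\eta^4).$$

Suppose this happens for the route of a client $j'$, and let $j\in G_w$. Both clients have a route through the highest facility $i$ of the node of $w$. By (4), $D(i)\ge(d/n-2\delta)\alpha_{j'}$, and so

$$c_{jj'}\le\alpha_j+(1-2d/n+4\delta)\alpha_{j'}.$$

The closed nodes on the opened route of $j'$ all start before $d-m$. Their total length is at most $((d-m)/n+\delta)\alpha_{j'}=(d/n-4\delta)\alpha_{j'}$. By Property 1, $j$ can therefore be served at cost at most $\alpha_j+(2-4\delta)\alpha_{j'}$.

The two clients share a root, so (4) gives $\alpha_{j'}\le\alpha_j/(1-\delta)$. The cost is thus at most $(3-2\delta)\alpha_j$, and the expected total saving is $\Omega(\eta^2\delta A)$. ∎

### 2.4 Similar neighbors

Assume now that $\beta<20\eta$. In the basic experiment, let $w=p'_d$, and let $I=[a,b]\subseteq[-1,d-m]$ be an interval of depths. The *loss* of $w$ on $I$ along $p$ is

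$$\ln^+\frac{x_j(p_b\mid p_a)}{x_w(p_b\mid p_a)}+\big\|x_j(\cdot\mid p_a)-x_w(\cdot\mid p_a)\big\|.$$

The conditional laws are taken at depth $b$, and the loss is infinite if $x_w(p_a)=0$. Let $\Delta(I,d)$ be the expectation of the minimum of this loss and $\ln n$.

**Lemma 5.** *Let $m<d\le3n/4$. Any family of at most $2L\ln n$ intervals in $[-1,d-m]$ with disjoint interiors satisfies*

$$\sum_I\Delta(I,d)=O\big(\sqrt{L\varepsilon}\,\ln n+L(\beta_d+\eta)\ln^2n\big),$$

*where the hidden constant does not depend on $L$ or $\varepsilon$.*

*Proof.* Complete the family to a partition of $[-1,d-m]$ into $N=O(L\ln n)$ intervals. On the $i$-th interval, let $R_i=x_w(p_b\mid p_a)/x_j(p_b\mid p_a)$, and let $t_i$ be the norm appearing in the loss. If $x_w(p_a)=0$, put $R_i=1$ and $t_i=0$.

Given $j$, $w$ and $p_a$, Cauchy–Schwarz gives $\mathbb E\sqrt{R_i}\le\sqrt{1-t_i^2/4}\le e^{-t_i^2/8}$. Also $\mathbb E\max\{1,R_i\}\le e^{t_i}$. Therefore both $\prod_i\sqrt{R_i}\,e^{t_i^2/8}$ and $\prod_i\max\{1,R_i\}e^{-t_i}$ have mean at most 1.

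Except with probability $\beta_d+2\eta$, both products are at most $1/\eta$, and $\prod_iR_i>1/\Lambda$. Put $K=\ln\Lambda$, so that $\ln(1/\eta)\le K\le3\varepsilon\ln n$. Outside the exceptional event,

$$\sum_it_i^2\le12K,\qquad\sum_i\ln^+(1/R_i)\le K+\sum_i\ln^+R_i\le2K+\sum_it_i.$$

The total loss is then at most $2K+2\sqrt{12NK}$. On the exceptional event, the truncated losses sum to at most $N\ln n$. ∎

**A hierarchy of intervals.** Put $\lambda_{-1}=m$ and $\lambda_s=4mL^s$ for $s\ge0$. Let $S$ be the largest integer with $\lambda_S\le n/2$. Draw a shift $\sigma$ uniformly from $\{1,\dots,n/4\}$. The top interval is $[\sigma,\sigma+\lambda_S]$, and it has rank $S$.

An interval $[a,b]$ of rank $s$ has length $\lambda_s$. Its *active part* is $[a,b^-]$, where $b^-=b-\lambda_{s-1}$. For $s\ge1$, the active part is divided into $L-1$ *children* of rank $s-1$. For $s=0$, the last $r=\lfloor\sqrt m\rfloor$ depths of the active part form its *run*.

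We will sample two routes at once. Bold letters denote pairs of cells of equal depth, or laws on pairs of routes. For a client $j$, a cell $g$, and a pair $\mathbf w=(w,w')$, put

$$\mathbf x_j=x_j\otimes x_j,\qquad\mathbf x_g=x_g\otimes x_g,\qquad\mathbf x_{\mathbf w}=x_{w'}\otimes x_w.$$

The exchange of coordinates in the last definition matters. Each route is predicted from a cell of the other route, which is the situation of Lemma 5.

For each interval $I=[a,b]$ of the hierarchy and each pair $\mathbf u$ at depth $a$, we define a sampler $\Phi_{I,\mathbf u}$. Its input is a distribution $q$ on the pairs at depth $b$ below $\mathbf u$. Its own randomness consists of a coin and three independent correlated samplers $\Pi_1,\Pi_2,\Pi_3$. These are drawn once and shared by all calls.

**Algorithm 2** (the sampler $\Phi_{I,\mathbf u}(q)$)

**Step 1.** If the fair coin shows heads, return $\Pi_1(q)$.

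**Step 2.** Let $\mathbf w=\Pi_2(q)$. If $\mathbf x_{\mathbf w}(\mathbf u)=0$, return $\Pi_3(q)$. Otherwise put $\bar q=\mathbf x_{\mathbf w}(\cdot\mid\mathbf u)$.

**Step 3.** Draw a *proposal* $\mathbf z$ at depth $b^-$ with law $\bar q$. If $I$ has positive rank, start at $\mathbf u$ and traverse the children in order. At child $I'$ and current pair $\mathbf u'$, move to $\Phi_{I',\mathbf u'}(\mathbf x_{\mathbf w}(\cdot\mid\mathbf u'))$. Rank 0 is described below.

**Step 4.** Let $\psi_q$ be the restriction of $q$ to the pairs below $\mathbf z$, divided by $\max\{q(\mathbf z),\bar q(\mathbf z)\}$. Put $e_q=q-\mathbb E_{\mathbf z\sim\bar q}\psi_q$. Return $\Pi_3(\mu_q)$, where

$$\mu_q=\psi_q+(1-\|\psi_q\|)\,e_q/\|e_q\|.$$

The second term is omitted if $e_q=0$.

**The proposal at rank 0.** For each rank-0 interval and each cell $u$ at its initial depth, take a sequence of independent *trials*. A trial is the branching process of Property 3 on the forest of cells below $u$ in the run. For a law $x\le y$ with $x(u)>0$, put $\tau(x)=\lceil r/x(u)\rceil$.

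In Step 3, let $u$ be the first cell of $\mathbf u$, and let $x=x_{w'}$. Spread $x(\cdot\mid u)$ evenly over the first $\tau(x)$ trials, obtaining a probability measure $\varphi$ on paths through the run. Define $Z$ as in Property 3, and let $Z_\xi$ have the law of $Z$ given that $\xi$ is kept. Then $\mathbb EZ=1$ and $\mathbb EZ_\xi\le1+r/(\tau(x)x(u))\le2$.

We use the particle Metropolis step of [3]. Draw $\xi_0\sim\varphi$ and a private copy $Z_0$ of $Z_{\xi_0}$. If $Z>0$, pick a kept path with probability proportional to its term in $Z$, and *accept* it with probability $\min\{1,Z/Z_0\}$. If no path is accepted, use $\xi_0$.

The end of the resulting path is the first cell of $\mathbf z$. Draw the second cell independently from the second marginal of $\bar q$. All private choices are made once for each $(I,\mathbf u,\mathbf w)$.

**Lemma 6.** *The samplers have the following properties.*

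1. *The output $\Phi(q)$ has law $q$. At rank 0, each path $\xi$ is accepted with probability at least $\varphi(\xi)/4$.*
2. *$\Pr[\Phi(q)\ne\Phi(q')]\le11\|q-q'\|$.*
3. *$\Pr[\Phi(q')=\Phi(q'')=\mathbf v]=\gamma(\mathbf v)\min\{q'(\mathbf v),q''(\mathbf v)\}$ for a function $\gamma$ with values in $[1/4,1]$. For every distribution $q$,*

$$\mathbb E_{\mathbf v\sim q}\ln(1/\gamma(\mathbf v))\le24(\|q-q'\|+\|q-q''\|).$$

*Proof.* At rank 0, $Z_0$ has the size-biased law of $Z$. With independent variables in the expectations below, $\xi$ is accepted with probability

$$\varphi(\xi)\,\mathbb E\frac1{\max\{Z_\xi,Z_0\}}\ge\frac{\varphi(\xi)}4.$$

The probability that $\xi_0=\xi$ and some path is accepted is $\varphi(\xi)\,\mathbb E[Z/\max\{Z,Z_\xi\}]$. This is the same number, so the resulting path has law $\varphi$.

At higher ranks, the proposal has law $\bar q$ by induction. In Step 4 we have $e_q\ge0$ and $\mathbb E(1-\|\psi_q\|)=\|e_q\|$. Hence $\mathbb E\mu_q=q$, which proves (1).

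For (2), put $t=\|q-q'\|$. Step 2 separates the two inputs with probability at most $t$. Otherwise they have the same proposal. The vector $\psi_q$ is the radial projection of $q\mathbf 1_{\text{below }\mathbf z}/\bar q(\mathbf z)$ onto the unit ball, and this projection is 2-Lipschitz. Therefore $\mathbb E\|\psi_q-\psi_{q'}\|\le2t$ and $\|e_q-e_{q'}\|\le3t$. The second terms of $\mu_q$ and $\mu_{q'}$ differ in expected norm by at most $2\|e_q-e_{q'}\|+2t\le8t$. Thus $\mathbb E\|\mu_q-\mu_{q'}\|\le10t$, and Property 2 gives (2).

For (3), Step 1 gives $\gamma\ge1/4$, and (1) gives $\gamma\le1$. Put $\gamma=1$ where the minimum vanishes. By (2),

$$\sum_{\mathbf v}\min\{q'(\mathbf v),q''(\mathbf v)\}(1-\gamma(\mathbf v))\le11\|q'-q''\|.$$

Replacing the minimum by $q(\mathbf v)$ adds at most $\|q-q'\|+\|q-q''\|$. Finally, $\ln(1/\gamma)\le2(1-\gamma)$ on $[1/4,1]$. ∎

A *walk* with law $\mathbf x$ begins with three shared correlated samplers. Two of them choose the two roots, and the third chooses a pair at depth $\sigma$ below these roots. The walk then applies the samplers $\Phi$ along consecutive intervals, always with the conditional law of $\mathbf x$ as input.

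The *index* of a cell $(d,\nu)$ is the number of cells $(d',\nu)$ with $d'\le d$.

**Algorithm 3**

**Step 1.** Open each root $\rho$ that has a point of height at most $y_\rho$ and time at most 1 in the Poisson process of the first root sampler.

**Step 2.** For each rank-0 interval $I=[a,a+4m]$ and each cell $w$ at depth $a+2m$, do the following. Let $u$ be the ancestor of $w$ at depth $a$.

- **Step 2.1.** Independently draw a *guide* $g$ at depth $a+m$ from $x_w$.
- **Step 2.2.** Walk with law $\mathbf x_g$ to depth $a$. To cover $[\sigma,a]$, go through the ancestors of $I$ from the top, and use the children that precede the one containing $I$.
- **Step 2.3.** If the first cell reached is $u$, *select* all cells below $w$ that are kept in the first $\tau(x_g)$ trials at $u$.

**Step 3.** Open each node with probability equal to the sum of the reciprocal indices of its selected cells, truncated at 1.

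This takes polynomial time. Indeed, route probabilities are at least inverse polynomial, and by (4) the weights of clients sharing a cell differ by a factor of at most 2. So every $\tau(x_w)$ that is used is polynomially bounded.

For the analysis, let client $j$ walk with law $\mathbf x_j$ to depth $\sigma$ and then apply the sampler of the top interval. Extend the first output cell to a route of $j$, which we call its *final route*.

**Lemma 7.** *The constants $L$ and $\varepsilon$ can be chosen so that the following holds. Fix a rank-0 interval $I_0$ by its position relative to $\sigma$, and draw $j$ with probability $\alpha_j/A$. With probability at least $\frac12n^{-1/25}$, the final route of $j$ has an open root and contains at least $r/2$ selected cells of index at least 2 in the run of $I_0$.*

*Proof.* Let $I_0\subset\dots\subset I_S$ be the chain of ancestors of $I_0$, with $I_s=[a_s,b_s]$. We compare the algorithm with an ideal experiment.

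In the ideal experiment, draw $\sigma$, $j$, and $\mathbf p=(p,p')\sim\mathbf x_j$. Given these, independently draw $\mathbf w_s=(w_s,w'_s)$ at depth $b_s$ from $\mathbf x_j(\cdot\mid\mathbf p_{a_s})$ for each $s$, and draw $g$ at depth $a_0+m$ from $x_j$. Let $P(\omega)$ be the probability of the transcript

$$\omega=(\sigma,j,\mathbf p_{b_S},\mathbf w_0,\dots,\mathbf w_S,g).$$

Put $\mathbf x^s=\mathbf x_{\mathbf w_s}$ and $\mathbf x^{S+1}=\mathbf x_j$.

Let $Q(\omega)$ be the probability that the actual shift and client are $\sigma$ and $j$, and that all of the following occur:

- The root of $p$ is open, and the client's walk reaches $\mathbf p_\sigma$.
- The guide of $p_{a_0+2m}$ is $g$, and its walk reaches $\mathbf p_{a_0}$.
- Within the client's walk, for every $s$, the call at $I_s$ draws $\mathbf w_s$ in Step 2 of Algorithm 2, proposes $\mathbf p_{b_s^-}$, and returns $\mathbf p_{b_s}$.
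- The proposal at $I_0$ is accepted from one of the first $\tau(x_g)$ trials.

These events are disjoint for different $\omega$. Each implies that all cells of $p$ in the run of $I_0$ are selected.

The requirements listed next concern independent random objects, so their probabilities multiply. We compare each with the matching factor of $P(\omega)$. The losses of a pair are the sums of the losses of its two coordinates. When all losses mentioned are finite, all the conditional laws are defined.

*(a) The initial calls.* In each of the three initial calls, client and guide must both follow $\mathbf p$, and the first root must arrive by time 1. By Property 2, the logarithm of the ratio of ideal to actual probability is at most a constant plus the losses of $g$ on $[-1,0]$ and $[0,\sigma]$.

*(b) The own randomness of the sampler at $I_s$.* Let $q^*,q,\bar q$ be the laws $\mathbf x_j,\mathbf x^{s+1},\mathbf x^s$ conditioned on $\mathbf p_{a_s}$. Put $\mathbf z=\mathbf p_{b_s^-}$ and $\mathbf v=\mathbf p_{b_s}$. Steps 1, 2 and 4 of Algorithm 2 contribute at least

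$$\tfrac12q(\mathbf w_s)\,\frac{q(\mathbf v)}{\max\{q(\mathbf z),\bar q(\mathbf z)\}},$$

against the ideal factor $q^*(\mathbf w_s)q^*(\mathbf v)/q^*(\mathbf z)$. The logarithm of the ratio is at most

$$\ln2+\ln^+\frac{q^*(\mathbf w_s)}{q(\mathbf w_s)}+\ln^+\frac{q^*(\mathbf v)}{q(\mathbf v)}+\ln\Big(1+\frac{q(\mathbf z)+\bar q(\mathbf z)}{q^*(\mathbf z)}\Big).$$

The middle terms vanish for $s=S$. Otherwise they are bounded by losses of $\mathbf w_{s+1}$ on its child $I_s$. Given $j,\mathbf p_{a_s},\mathbf w_s,\mathbf w_{s+1}$, the pair $\mathbf z$ has law $q^*$. So the last term has mean at most $\ln3$.

*(c) A child of $I_s$ other than $I_{s-1}$.* The sampler with input from $\mathbf x^s$ must follow $\mathbf p$. If this child precedes $I_{s-1}$, the guide must do so as well.

By Lemma 6, the logarithm of the ratio is at most the loss of $\mathbf w_s$ on this child. For a preceding child, add the loss of $g$ and a term $\ln(1/\gamma)$. Given $j,\mathbf w_s,g$ and the starting pair of the child, $\mathbf p$ continues with law $\mathbf x_j$. By Lemma 6(3), the mean of $\ln(1/\gamma)$ is therefore at most 24 times the mean of the norm terms in these losses.

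*(d) The proposal at $I_0$.* Put $u=p_{a_0}$ and $x=x_{w'_0}$. By Lemma 6(1), the required probability is at least

$$\tfrac18\,\mathbf x^0(\mathbf p_{b_0^-}\mid\mathbf p_{a_0})\min\{1,x(u)/x_g(u)\}.$$

The logarithm of the ratio is at most $\ln8$, plus the loss of $\mathbf w_0$ on the active part, plus the loss of $w'_0$ on $[-1,a_0]$, plus $\ln(1+x_g(u)/x_j(u))$. The last term has mean at most $\ln2$.

*(e) The choice of guide.* The ratio is $x_j(g)/x_{p_{a_0+2m}}(g)$. Its logarithm is at most the loss of $p_{a_0+2m}$ on $[-1,a_0+m]$, along a route through $g$.

Let $Y\ge0$ be the sum of all these upper bounds. Then $Q(\omega)\ge e^{-Y}P(\omega)$.

In every loss above, the predicting cell and the predicted route are independent given $j$, and both follow $x_j$. The predicting cell is also at least $m$ deeper than the end of the interval. So the truncated means of these losses are values of $\Delta$.

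Each predicting depth is $\sigma$ plus a constant, so it takes any given value with probability at most $4/n$. For a given depth $d$, the intervals predicted by the pairs $\mathbf w_s$ are

$$[d-(i+1)\lambda_{s-1},\,d-i\lambda_{s-1}]\quad(1\le s\le S,\ 1\le i<L)\qquad\text{and}\qquad[d-4m,d-m].$$

Their interiors are disjoint, even across different values of $s$. Thus one application of Lemma 5 for each $d$ handles all ranks together. The intervals predicted by $g$ also have disjoint interiors, and only two further losses remain. Since $\beta<20\eta$, we obtain

$$\mathbb E_P\min\{Y,\ln n\}\le C(S+1)+C\sqrt{L\varepsilon}\,\ln n+o(1)$$

with an absolute constant $C$.

We have $S\le\ln n/\ln L$. Choose $L$ so large that $C/\ln L\le1/400$ and $(1-1/L)^S\ge n^{-1/25}$. Then choose $\varepsilon$ so that $C\sqrt{L\varepsilon}\le1/400$. For large $n$, Markov's inequality gives $P[Y\le(\ln n)/25]\ge3/4$.

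A route has at most $k$ cells of index 1. Over the random shift, the expected number of them in the run of $I_0$ is at most $4rk/n=r/8$. So with $P$-probability at least $3/4$, at least $r/2$ cells of $p$ in the run have index at least 2. Summing $Q(\omega)\ge n^{-1/25}P(\omega)$ over the intersection of the two events proves the lemma. ∎

*Completion of the proof of Lemma 2.* We first bound the cost of Algorithm 3. Step 1 has expected cost at most $F$.

A given depth lies in a run with probability at most $\frac4n\cdot\frac{rn}{8m}=\frac r{2m}$. Fix $\sigma$, a cell $z$ in a run, and the guide $g$ responsible for $z$. The guide reaches $u$ with probability $x_g(u)$, independently of the trials at $u$. So $z$ is selected with probability at most $x_g(u)\tau(x_g)y_z\le2ry_z$.

Overall, $z$ is selected with probability at most $r^2y_z/m\le y_z$. Summing the reciprocal indices shows that Step 3 has expected cost $O(F\ln n)$.

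We next bound the saving. There are $(L-1)^S=\Omega(n^{24/25}/m)$ intervals of rank 0. Count the selected cells of index at least 2 on the final route, taking the count to be zero if the root is not opened in Step 1. By Lemma 7, the expected count is $\Omega(n^{23/25}/\sqrt m)$. This is $\Omega(m)$ because $\varepsilon\le1/20$.

Suppose a node has $t\ge2$ cells on this route, of which $t'$ are counted. Its length is at least $t-1$ units, and it is opened with probability at least $t'/t$. It therefore contributes at least $t'/2$ units of open length in expectation. By (4), a unit is at least $\alpha_j/(2n)$. Property 1 now gives expected total saving $\Omega(mA/n)=\Omega(\delta A)$. Together with Sect. 2.2 and Lemma 4, this proves Lemma 2. ∎

## 3 Multilevel Facility Location Problem with Linear Penalties

Linear penalties are submodular, so Theorem 3 applies to them unchanged. We now prove a lower bound without penalties. It carries over to both penalty models by making the penalties prohibitively large. Notation in this section is independent of Sect. 2.

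As in [14], we compose set-cover instances across levels. The set systems are those of Feige [9]. We recall their construction because we need bounded neighborhoods.

**Lemma 8.** *For every integer $L\ge2$ there are a constant $D$ and a polynomial-time map from 3CNF formulas to set systems on a ground set $U$, together with an integer $K$, with the following properties.*

1. *Every set has size $|U|/K$, and each element shares a set with at most $D$ elements.*
2. *If the formula is satisfiable, some $K$ sets partition $U$.*
3. *Otherwise, any $tK$ sets that cover a fraction $p\ge1/L$ of $U$ satisfy $t\ge p+p^2/4$.*

*Proof.* We use the following form of Label Cover hardness [9, 18]. For every $\gamma>0$, 3SAT reduces to a biregular bipartite graph $(V_1,V_2)$ with edge maps $\pi_{ab}:\Sigma_1\to\Sigma_2$. The degrees and label sets are bounded in terms of $\gamma$. For a satisfiable formula, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\gamma$ fraction.

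The elements of $U$ are the tuples $(b,a_1,\dots,a_d,z)$, where $b\in V_2$, the $a_i$ are neighbors of $b$, and $z:\Sigma_2\to\{1,\dots,d\}$. For $a\in V_1$ and $\ell\in\Sigma_1$, the set $S_{a,\ell}$ contains this element if $a$ is adjacent to $b$ and $a_{z(\pi_{ab}(\ell))}=a$. With $K=|V_1|$, properties (1) and (2) are immediate.

For (3), we may assume $t\le2$. A family of $tK$ sets gives each $a$ a list of labels, of average size $t$. For random $(b,a_1,\dots,a_d)$, some list is longer than $R$ with probability at most $2d/R$.

Two given indices have lists of size at most $R$ with intersecting projections with probability at most $R^2\gamma$. To see this, label each left vertex randomly from its list, and let each right vertex copy the projected label of a random neighbor.

If all projected lists are disjoint, a random $z$ is uncovered with probability at least $(1-1/d)^N$, where $N$ is the total list size. By Jensen's inequality,

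$$1-p\ge(1-1/d)^{dt}-2d/R-d^2R^2\gamma\ge e^{-t}-\zeta,\qquad\zeta=\frac1{16L^2},$$

for suitable $d,R,\gamma$, chosen in this order. Hence $t\ge(p-\zeta)+(p-\zeta)^2/2\ge p+p^2/4$. ∎

We may assume that every element lies in some set, since otherwise the formula is plainly unsatisfiable. Put $\chi(L)=e(5+2\ln L)$.

**Lemma 9.** *Suppose (3) holds. Give each nonempty sequence $\sigma$ of at most $L$ sets a weight $g_\sigma\ge0$. For independent uniform $X_1,\dots,X_L\in U$, let $G$ be the maximum of $\sum_ig_{(S_1,\dots,S_i)}$ over all choices $S_i\ni X_i$. Then*

$$\mathbb EG^2\le\chi(L)\sum_\sigma K^{-|\sigma|}g_\sigma^2.$$

*Proof.* First fix numbers $g\ge0$ and $M_S\ge0$. For a uniform $X\in U$, put $Y=\max_{S\ni X}M_S$ and $p(r)=\Pr[Y>r]$. Apply (3) to the families $\{S:M_S>r\}$, using the union bound when $p(r)<1/L$. This gives

$$\frac1K\sum_SM_S^2-\mathbb EY^2\ge\int_{p(r)\ge1/L}\frac{r\,p(r)^2}2\,dr.$$

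We bound $2g\,\mathbb EY=\int2g\,p(r)\,dr$ in parts.

- The part with $r\le g$ is at most $2g^2$. So is the part with $g<r\le Lg$ and $p(r)<1/L$.
- On the rest of $(g,Lg]$, use $2gp\le rp^2/2+2g^2/r$.
- The part with $r>Lg$ is at most $\mathbb EY^2/L$.

It follows that

$$\mathbb E(g+Y)^2\le(5+2\ln L)g^2+\Big(1+\frac1L\Big)\frac1K\sum_SM_S^2.$$

Apply this inequality successively to $X_1,\dots,X_L$, each time conditioning on the later variables. The accumulated factor is at most $(1+1/L)^L\le e$. ∎

**Theorem 10.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate the $k$-LFLP within a factor of $3-k^{-1/3-c}$.*

*Proof.* Fix $L$ with $\chi(L)\le L/2$. The *coarse* system is that of Lemma 8 with parameter $L$, and $D$ is its constant. Let $S$ be the largest integer with $(L^2D^L)^S\le k^{1/4}$, so that $S=\Theta(\ln k)$. Put

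$$m=\lceil k^{2/3}2^{-S/3}\rceil,\qquad M=mL^S,\qquad B=3k/M,\qquad\kappa=\chi(m)\chi(L)^S.$$

The *fine* system is obtained from the same formula with parameter $m$. Let $\lambda$ be a rational number between $\sqrt{B\kappa/k}$ and twice that value.

*The instance.* We arrange fine and coarse positions in a sequence. A block of rank 0 consists of $m$ fine positions, which it *owns*. A block of rank $s\ge1$ consists of $L$ blocks of rank $s-1$, each preceded by a coarse position that the rank-$s$ block owns.

The whole sequence has $k-1$ fine positions. It consists of blocks of rank $S$, followed by between $M$ and $2M$ fine positions. These last positions are divided into at most $2L^S$ blocks of rank 0, of which the final one may be shorter. Call the maximal blocks *sections*. There are at most $B$ of them.

A client $X$ has one coordinate $X_t$ at each position $t$, taken from the corresponding ground set. All such tuples are clients. A *label* at position $t$ records a set for every position up to $t$. It also records the value of every coordinate whose owner block ends before $t$. A client belongs to the label if its coordinates lie in these sets and have these values.

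The labels that contain a client form a tree, rooted at the empty label. The root is the only facility of level $k$. The labels at the $i$-th fine position are the facilities of level $k-i$.

Join each facility to its nearest facility ancestor, and join each client to the level-1 facilities it belongs to. All edges have length 1, and we use the shortest-path metric. A facility costs $\lambda$ times the number of clients belonging to it. For fixed $k$ the instance has polynomial size.

If the formula is satisfiable, let each client follow the sets of the two partitions. The facilities used at any one level partition the clients. The cost per client is $(1+\lambda)k$.

Suppose now that the formula is unsatisfiable, and fix any solution. Let $W$ be the average number of open facilities that a client belongs to. The opening cost per client is then $\lambda W$.

*Open facilities on a path.* Consider a block $I$, a sequence $\pi$ of sets for the positions before $I$, and a client $X$. Continue $\pi$ through $I$ in all possible ways by sets containing the coordinates of $X$. Together with the values of $X$, each prefix of a continuation determines a label. Let $W_{I,\pi}$ count the open facilities of $I$ obtained in this way, and let $G_{I,\pi}$ be the largest number of them on one continuation.

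We claim that if $I$ has rank $s$ and the coordinates outside $I$ are fixed, then

$$\mathbb EG_{I,\pi}^2\le\chi(m)\chi(L)^s\,\mathbb EW_{I,\pi}.\tag{5}$$

Labels in $I$ do not record the values of the coordinates that $I$ owns. For $s=0$, the claim is therefore Lemma 9 with weights 0 and 1.

For $s\ge1$, fix also the coordinates of the sub-blocks $I_1,\dots,I_L$. For a sequence $\sigma$ of $i$ coarse sets, put $g_\sigma^2=\sum_{\pi'}G_{I_i,\pi'}^2$. The sum runs over the extensions $\pi'$ of $\pi$ to the start of $I_i$ that use $\sigma$ at the positions owned by $I$ and contain $X$ at the other new positions. These weights do not depend on the coordinates owned by $I$.

By Lemma 9, $\mathbb EG_{I,\pi}^2$ is at most $\chi(L)\,\mathbb E\sum_i\sum_{\pi'}G_{I_i,\pi'}^2$, where $\pi'$ now ranges over the extensions containing $X$ at all new positions. That range does not depend on the coordinates of $I_i$, so induction gives (5).

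For a section $I$, let $G_I(X)$ be the largest number of open facilities of $I$ on a root-to-leaf path of labels containing $X$. It depends only on the coordinates up to the end of $I$. Summing (5) over the sections and over the sequences $\pi$ containing $X$ gives

$$\sum_I\mathbb EG_I^2\le\kappa W.\tag{6}$$

*Connection costs.* Expand the connection of $X$ into a walk in the graph, regarding clients as level 0. Its length is $k$ plus twice the number of downward steps.

Let $X'$ be the last client on the walk, and let $H$ be the number of downward steps before that visit. The earlier part consists of excursions between clients, whose heights sum to at most $H$. An excursion stays below its highest facility, so both of its endpoints belong to that facility.

After $X'$, the walk enters a leaf and remains in the facility tree. It must still visit an open facility at every level above $H$. If the leaf's ancestor at such a level is closed, this requires a downward step into that level. Thus $X$ pays at least $3k-2g$, where $g$ counts the open facilities above level $H$ on the path from the leaf to the root.

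The root contributes 1 to $g$. A section $I$ lying wholly above level $H$ contributes at most $G_I(X)$, because every excursion preserves all coordinates up to the end of $I$. At most one section contains both a level above $H$ and a level at most $H$. If it has rank 0, it contributes at most $m$.

Suppose instead that this section $I$ has rank $S$. Its levels are $a+1,\dots,a+M$ for some $a\ge M$. Since $H<2a$, at most one excursion reaches $I$, and the others preserve all coordinates up to its end. If none reaches it, the contribution is at most $G_I(X)$.

Otherwise, let $I'$ be the rank-0 block containing the top of that excursion. At positions before $I'$, the clients $X$ and $X'$ can differ only in the at most $LS$ coarse coordinates owned by blocks containing $I'$. In each of these coordinates, their values share a set. Let $X''$ be obtained from $X$ by making these changes. Then $I$ contributes at most $m+G_I(X'')$.

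For a given section, changes of this kind define a symmetric relation on clients. Each client is related to at most $L^SD^{LS}\le B$ clients. By (6), the maximum of $G_I(X'')^2$ over all $I$ and all related $X''$ has mean at most $B\kappa W$. Cauchy–Schwarz and (6) also give $\sum_I\mathbb EG_I\le\sqrt{B\kappa W}$. Hence

$$\mathbb Eg\le1+m+2\sqrt{B\kappa W}.$$

The total cost per client is therefore at least

$$3k-2-2m-4\sqrt{B\kappa W}+\lambda W\ge3k-2-2m-4B\kappa/\lambda\ge3k-2-2m-4\lambda k.$$

The gap between the two cases is $3-O(m/k+\lambda)$. Since $\chi(L)\le L/2$, we have $\lambda^2=O(\ln k/(m2^S))$. Thus

$$m/k+\lambda=O\big(k^{-1/3}2^{-S/3}\sqrt{\ln k}\big).$$

As $2^S$ grows polynomially in $k$, the theorem follows. ∎
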